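\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Ch}{\mathsf{C}}
\newcommand{\Sh}{\mathsf{S}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ev}[1]{\langle#1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\title{Hiding Small Dense Bipartite-like Subgraphs\\ from Single-Seed Polynomial Sweeps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a graph has a set of volume $k$ and bipartiteness ratio $\theta$. Li and Peng find a set of volume at most $2k^{1+\epsilon}$ and bipartiteness ratio $O(\sqrt{\theta/\epsilon})$ by sweeping the vectors $\chi_vM^t$, where $v$ is a seed vertex and $M$ is the quasi-Laplacian. We show that replacing the powers of $M$ by arbitrary polynomials does not improve this tradeoff. For $0<\theta\le\epsilon\le1/10$, every $k$ that is large enough in terms of $\theta$ and $\epsilon$, and every $T\ge k$, we construct a weighted graph on $O(kT)$ vertices that has a set of volume $k$ and bipartiteness ratio at most $\theta$. In this graph, for every seed $v$ and every real polynomial $f$ of degree at most $T$, all sweep sets of $\chi_vf(M)$ of volume at most $2k^{1+\epsilon}$ have bipartiteness ratio $\Omega(\sqrt{\theta/\epsilon})$. For large $k$, a simpler weighted graph gives the same bound for the local algorithm of Li and Peng and, with high probability, for the evolving set process.
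\end{abstract}

\section{Introduction}
This paper is about the limits of spectral methods for finding small sets of low \emph{bipartiteness ratio}. For disjoint vertex sets $L,R$ with union $U$, this ratio, or \emph{B-ratio}, is
\[
\beta(L,R)=\frac{2e(L)+2e(R)+e(U,\bar U)}{\vol(U)}.
\]
Here $e(L)$ is the weight of the edges inside $L$, $e(U,\bar U)$ is the weight of the edges leaving $U$, and $\vol(U)$ is the total degree of $U$. The measure is due to Trevisan~\cite{Tre}.

Li and Peng~\cite{LP} used it to look for small dense bipartite-like subgraphs. Let $M=I-D^{-1}A$, where $A$ and $D$ are the adjacency and degree matrices, and assume that all degrees are at least $1$. Their algorithm \texttt{SwpDB} sweeps the vectors $\chi_vM^t$. If some set has volume at most $k$ and B-ratio at most $\theta$, with $k>4$ and $\theta<1/4$, then for $0<\epsilon<1/2$ it returns a set of volume at most $2k^{1+\epsilon}$ and B-ratio at most $4\sqrt{\theta/\epsilon}$. A truncated version, \texttt{LocDB}, achieves the same tradeoff locally, up to constants.

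Without a volume constraint, one sweep achieves $O(\sqrt\theta)$~\cite{Tre}. One may suspect that the additional factor $1/\sqrt\epsilon$ comes from the slow convergence of the power method. Polynomials with coefficients of both signs can converge quadratically faster, and they can cancel unwanted parts of the spectrum. We ask whether some polynomial, even one chosen with full knowledge of the graph and of the target set, always gives a better tradeoff.

\subsection{Our Results}
Let $\KK_T(v)=\{\chi_vf(M):f\text{ a real polynomial of degree at most }T\}$ be the Krylov space of the seed $v$. Our main result is that none of its vectors need be better than those used by \texttt{SwpDB}.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let
\[
0<\theta\le\epsilon\le\tfrac1{10},\qquad \ln k\ge\frac{C\ln(1/\theta)}{\sqrt{\theta\epsilon}},\qquad T\ge k.
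\]
Then there is a connected weighted bipartite graph on $O(kT)$ vertices, with all degrees at least $1$, such that:
\begin{enumerate}
\item some set $U=(L,R)$ has $\vol(U)=k$ and $\beta(L,R)\le\theta$;
\item for every vertex $v$ and every $\p\in\KK_T(v)$, every sweep set of $\p$ of volume at most $2k^{1+\epsilon}$ has B-ratio at least $c\sqrt{\theta/\epsilon}$. If the set lies in $\supp(\p)$, its conductance is also at least $c\sqrt{\theta/\epsilon}$.
\end{enumerate}
\end{theorem}

In this range, the worst-case B-ratio of single-seed polynomial sweeps at volume $2k^{1+\epsilon}$ is therefore $\Theta(\sqrt{\theta/\epsilon})$. This remains so if the degree is allowed to be an arbitrarily large function of $k,\theta,\epsilon$. The theorem covers Chebyshev acceleration, Lanczos and conjugate gradient iterates, and partial sums of the PageRank and heat kernel series. In terms of the number $n$ of vertices it covers degrees up to $\Omega(n/k)$. For comparison, degree $n-1$ yields every function of $M$.

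The theorem concerns this class of methods and is not a computational hardness result. It does not cover combinations of several seeds, and we do not bound the largest edge weight.

Truncation is not linear, so \texttt{LocDB} needs a separate example. That example is much simpler, and it also applies to evolving sets.

\begin{theorem}\label{thm:local}
There are absolute constants $c,k_0>0$ with the following property. Let $k\ge k_0$, $1/\ln k\le\epsilon\le1/2$, $k^{-1/2}\le\theta\le\epsilon$ and $T\ge1$. Then there is a weighted bipartite graph, with all degrees at least $1$, that has a set of volume $k$ and B-ratio $\theta$, and in which the following hold for every seed.
\begin{enumerate}
\item If \texttt{LocDB} runs for $T$ rounds with truncation parameter $\xi_0\ge k^{-1-2\epsilon}$, then all its sweep sets have conductance and B-ratio at least $c\sqrt{\theta/\epsilon}$.
\item With probability at least $1-4k^{-10\epsilon}$, the same bound holds for all sets of volume at most $k^2$ visited in $T$ steps of the volume-biased evolving set process.
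\end{enumerate}
\end{theorem}

Li and Peng take $T=\frac{\epsilon\ln(1600k)}{6\theta}$ and $\xi_0=k^{-1-\epsilon}/(800T)$. The first part applies to this choice as soon as $k^\epsilon\ge800T$.

\subsection{Our Techniques}
The hidden set $U$ is a cubic Ramanujan graph whose edges are replaced by paths of length $\ell\approx\sqrt{\epsilon/\theta}$. We arrange that a small set has conductance $\Omega(1/\ell)$ unless it contains much of $U$ and little else. It then suffices to force every sweep to meet a vertex of degree $\Omega(k)$ before it has collected much of $U$.

We attach a gadget with two parts to each vertex of the Ramanujan graph. The first part is a \emph{tail}, a weighted path whose spectrum covers the nontrivial eigenvalues of the Ramanujan graph. A signal at these frequencies is damped inside $U$, but it travels undamped along a tail, where the degrees grow to $k$. The second part is a \emph{resonator}, a path of vertices of degree $4k^{1+\epsilon}$ whose very narrow spectrum is centered at the eigenvalue that would reveal $U$. The width of this spectrum is chosen so that the corresponding pole of the resolvent disappears.

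To treat all polynomials at once, we write the entries at distant vertices of $U$ as linear combinations of entries at heavy vertices near the seed. We bound the sum of the absolute values of the coefficients by computing in an algebra of absolutely convergent power series. The degree of the polynomial does not enter this estimate.

\subsection{Related Works}
For conductance, the tradeoff between $k^{1+\epsilon}$ and $\sqrt{\theta/\epsilon}$ was obtained by Kwok and Lau~\cite{KL} and by Oveis Gharan and Trevisan~\cite{OT}. The latter build on the evolving set algorithm of Andersen and Peres~\cite{AP}. Macgregor and Sun~\cite{MS} gave a local algorithm for the B-ratio based on PageRank.

The closest lower bound that we know is due to Chan, Kwok and Lau~\cite{CKL}. They use a noisy hypercube to show that random walks, PageRank and evolving sets do not refute the small-set expansion hypothesis. As a further goal, they suggest showing that the $O(\sqrt{\theta\log k})$ guarantee for evolving sets is tight. The case $\epsilon=1/\ln k$ of Theorem~\ref{thm:local} gives such an example. Zhu, Lattanzi and Mirrokni~\cite{ZLM} give a tight instance for their analysis of PageRank. These results treat specific diffusions.

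Guattery and Miller~\cite{GM} and Gunluk and Oliveira~\cite{GO} prove lower bounds for sweeping eigenvectors, with no volume parameter. Krylov spaces of seed sets are used in practice to find communities~\cite{LHBH}. Lower bounds for Krylov methods in numerical linear algebra, such as~\cite{BN}, show that a certain degree is necessary. In Theorem~\ref{thm:main}, no degree depending only on $k,\theta,\epsilon$ is sufficient.

Several of our tools are classical. They include the relation between subdivision and Chebyshev polynomials, Doob's transform by a superharmonic function, and the resolvent of a half-infinite path.

\section{Preliminaries}
Graphs are undirected and weighted, and $d(x)$ is the weighted degree of $x$. The \emph{conductance} of $S$ is $e(S,\bar S)/\vol(S)$. It is a lower bound on the B-ratio of every partition of $S$. We write $\chi_v$ for the indicator row vector of $v$.

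\begin{definition}[Sweep set, as in \cite{LP}]
A sweep set of $\p$ is a nonempty set $S$ such that $|\p(x)|/d(x)\ge|\p(x')|/d(x')$ whenever $x\in S$ and $x'\notin S$. Its two sides are $L=\{x\in S:\p(x)>0\}$ and $R=S\setminus L$.
\end{definition}

Thus ties may be broken in any way. Let $J=D^{-1/2}AD^{-1/2}$. Every $\p\in\KK_T(v)$ equals $\chi_vf(D^{-1}A)$ for some $f$ of degree at most $T$, and then
\begin{equation}\label{eq:sym}
\frac{\p(x)}{d(x)}=\frac{f(J)_{vx}}{\sqrt{d(v)d(x)}}.
\end{equation}

\begin{definition}[Adding sinks]
Suppose that each vertex $x$ has a prescribed degree that is at least the total weight of its edges. Whenever the difference is positive, we attach a new path $x,s_x,s'_x$. Its first edge has that difference as its weight, and its second edge has a large weight $W$. The new vertices are called sinks.
\end{definition}

The Chebyshev polynomials $\Ch_j$ and $\Sh_j$ both satisfy $P_{j+1}(x)=2xP_j(x)-P_{j-1}(x)$, with $\Ch_0=\Sh_0=1$, $\Ch_1=x$ and $\Sh_1=2x$. We use the standard facts that $|\Sh_j|\le j+1$ on $[-1,1]$, that $\Ch_j(1+x)\ge1+j^2x$ for $x\ge0$, and that
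\begin{equation}\label{eq:gen}
\sum_{j\ge i}\Sh_j(x)s^j=\frac{s^i\,(\Sh_i(x)-\Sh_{i-1}(x)s)}{1-2xs+s^2}\qquad(\Sh_{-1}=0).
\end{equation}
If $x=(s+1/s)/2$ with $0<s\le0.9$, then $\Ch_j(x)$ and $\Sh_j(x)$ are both $\Theta(s^{-j})$.

\begin{fact}[Morgenstern~\cite{Mor}]\label{fact:ram}
For every large even $j$ there is a cubic graph on $8^j-2^j$ vertices whose normalized adjacency matrix has the simple eigenvalue $1$ and all other eigenvalues in $[-2\sqrt2/3,2\sqrt2/3]$.
\end{fact}

Consecutive sizes differ by a factor less than $70$. By the spectral gap, a set $S$ containing at most half of the vertices has $\Omega(|S|)$ outgoing edges.

\section{A Hard Instance for Polynomial Sweeps}\label{sec:main}
We first describe the graph and bound the boundary of its small sets. We then bound the entries of a Krylov vector far from its seed, and deduce Theorem~\ref{thm:main}. Implied constants are absolute and do not depend on $C$, which is taken sufficiently large.

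\subsection{The Construction}
Set
\begin{gather*}
\sigma=\sqrt{\theta\epsilon},\qquad a=\sqrt{1-\sigma},\qquad \ell=2\big\lceil2\sqrt{\epsilon/\theta}\,\big\rceil,\qquad \eta=k^{-\epsilon/2}/200,\\
y_1=2^{2\epsilon-1/2},\qquad \rho=\frac2{y_1+1/y_1},\qquad y_0=\frac{y_1}a,\qquad z_0=\frac\rho2\Big(y_0+\frac1{y_0}\Big).
\end{gather*}
Then $\theta\le\sigma\le\epsilon$, $\ell\le1/\sigma$, $2\sqrt2/3\le\rho\le0.98$ and $y_1<y_0<0.86$. Also $z_0\ge\rho$ and
\[
1-z_0=\frac\rho2(y_0-y_1)\Big(\frac1{y_0y_1}-1\Big)=\Omega(\sigma).
\]
Let $X$ be a graph from Fact~\ref{fact:ram} on $N$ vertices, where $\sigma k/(70\ell)\le N\le\sigma k/\ell$. We also write $X$ for its vertex set, and $A_X$ for its normalized adjacency matrix. Put $m=\lfloor\log_2(N/48)\rfloor$ and
\[
g(y)=\frac2\rho(y+y^3+\dots+y^{2m-1}),\qquad E(y)=\frac{1-a^2y_0y}{1-y_0y},\qquad \gamma=\eta y_0^m\sqrt{\frac\sigma{E(y_0)}}.
\]
We have $\Omega(\sigma^2k)\le2^m\le k$ and $\ln k\ge C\sigma^{-1}\ln(1/\sigma)$. Together with $2^{-1/2}\le y_0\le2^{-1/5}$, this gives
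\begin{equation}\label{eq:small}
\max\{\eta,\,e^{-\sigma m/4}\}\le(\sigma/m)^{10},\qquad k^{-2/3}\le\gamma\le\eta^2,\qquad \eta^{-2}2^{-2\epsilon m}=O(\eta^2/\sigma).
\end{equation}
Moreover, $m$ is as large as we wish when $C$ is large.

\paragraph{Step 1: the base matrix.}
For each $u\in X$, introduce a \emph{tail} $u_1,u_2,\dots$ and a \emph{resonator} $u'_0,u'_1,\dots$. These vertices and those of $X$ are the \emph{base vertices}. Let $B$ be the symmetric nonnegative matrix that equals $aA_X$ on $X$ and whose other nonzero entries are
\begin{align*}
B(u,u_1)&=\rho\sqrt\sigma/2,& B(u_j,u_{j+1})&=\rho/2,& B(u_m,u'_0)&=\eta,\\
B(u'_i,u'_{i+1})&=\gamma,& B(u'_0,u'_0)&=z_0-\eta^2g(y_0),& B(u'_i,u'_i)&=z_0\quad(i\ge1).
\end{align*}
Let $h_0=\sqrt\sigma$, $h_1=\frac{2\sqrt\sigma}{(1+a)\rho}$ and $h_{j+1}=\frac2\rho h_j-h_{j-1}$ for $1\le j<m$. By induction, $1/\rho\le h_j/h_{j-1}\le3$. Also
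\[
h_m=h_0\Ch_m(1/\rho)+(h_1-h_0/\rho)\Sh_{m-1}(1/\rho)=\Theta(\sqrt\sigma\,y_1^{-m}).
\]
Define $h(u)=1$, $h(u_j)=h_{\min(j,m)}$ and $h(u'_i)=h_m/(100\eta)$. Let $\delta(x)=1-(Bh)(x)/h(x)$. Direct substitution shows that
\begin{itemize}
\item $\delta=0$ on $X$ and at $u_j$ for $j<m$;
\item $\delta(u_j)\ge1-\rho-1/100\ge1/100$ for $j\ge m$;
\item $\delta(u'_i)\ge1-z_0-2\gamma-100\eta^2=\Omega(\sigma)$.
\end{itemize}

\paragraph{Step 2: subdivision.}
We build an infinite graph $\Gamma$ out of \emph{links}. A link is a path or a cycle with $\ell$ edges of equal weight.
\begin{itemize}
\item If $x\ne x'$ and $B(x,x')>0$, join $x$ and $x'$ by a link of edge weight $B(x,x')h(x)h(x')$.
\item If $B(x,x)>0$, attach at $x$ a cycle of edge weight $B(x,x)h(x)^2/2$.
\item If $\delta(x)>0$, join $x$ to a new \emph{ground vertex} by a link of edge weight $\delta(x)h(x)^2$.
\end{itemize}
Since $\ell$ is even, $\Gamma$ is bipartite. Let $d_0$ be its degree function, so that $d_0=h^2$ on base vertices, and let $J_0$ be its normalized adjacency matrix. Let $U$ consist of $X$ and the links between vertices of $X$. The \emph{gadget} of $u\in X$ is the component of $\Gamma\setminus U$ attached to $u$.

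\paragraph{Step 3: reweighting.}
Let $\Lambda=k/\big(N(1+a(\ell-1))\big)$. Then $\Lambda\ge1/\sigma$ and $N\ell/2\le k/\Lambda\le N\ell$. Define $b$ by $\Lambda e^{2bm}h_m^2=k$. We get $e^{2bm}=\Theta(2^{4\epsilon m}\ell/\sigma)$, and so
\[
b=2\epsilon\ln2+O\big(\ln(1/\sigma)/m\big)\in[\epsilon,2\epsilon].
\]
Define $\omega=1$ on $U$. For $0\le j<m$ and $0\le i\le\ell$, at the $i$th vertex of the link from $u_j$ to $u_{j+1}$ (with $u_0=u$) let
\[
\omega=e^{bj}\Big(1+(e^b-1)\frac{1-\cos(\pi i/\ell)}2\Big).
\]
Everywhere else let $\omega=e^{bm}$. Multiply the weight of each edge $xx'$ by $\Lambda(1-\theta/2)\omega(x)\omega(x')$, and prescribe the degrees $d=\Lambda\omega^2d_0$.

These degrees are admissible. Indeed, the average of $\omega$ over the neighbors of $x$, taken with the old weights, is at most
\[
\omega(x)\Big(1+(e^b-1)\frac{1-\cos(\pi/\ell)}2\Big)\le\omega(x)\Big(1+\frac{6\epsilon}{\ell^2}\Big)\le\omega(x)\Big(1+\frac\theta2\Big).
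\]
Hence the new weights at $x$ sum to at most $d(x)$.

\paragraph{Step 4: the finite graph.}
Let $V^\circ$ be the set of non-ground vertices within distance $T$ of $X$. Keep the subgraph induced by $V^\circ$ and add sinks, with $W>k^2$ to be chosen in Lemma~\ref{lem:far}. This is the graph $G$.

It is connected and bipartite, and it has $O(NT)=O(kT)$ vertices. On $V^\circ\times V^\circ$ we have $J=(1-\theta/2)J_0$. The degrees that matter are
\[
d(u)=\Lambda,\qquad d(u_j)=k\quad(j\ge m),\qquad d(u'_i)=k/(100\eta)^2=4k^{1+\epsilon}.
\]
Inner vertices of the links $u_ju_{j+1}$ with $j\ge m$ have degree $\rho k$. All degrees are at least $1$. Indeed, $d_0\ge\sigma$ on $U$ and on the tails up to $u_m$, and the remaining degrees are $\Omega(k\min\{\sigma,\gamma\})$.

By the choice of $\Lambda$ we have $\vol(U)=k$. The set $U$ is bipartite, and $2e(U)=\Lambda(1-\theta/2)Na\ell$. Hence its bipartition $(L,R)$ satisfies
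\begin{equation}\label{eq:planted}
\beta(L,R)=\frac{1-a+\theta a\ell/2}{1-a+a\ell}\le\frac\sigma\ell+\frac\theta2\le\theta.
\end{equation}

\subsection{A Lower Bound for the Boundary of Small Sets}
\begin{lemma}\label{lem:iso}
Let $S$ be a set of volume at most $2k^{1+\epsilon}$ in $G$.
\begin{enumerate}
\item We have $e(S,\bar S)=\Omega(\vol(S\setminus U)/\ell)$.
\item If $|S\cap X|\le N/2$, then $e(S\cap U,U\setminus S)=\Omega(\vol(S\cap U)/\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $S$ contains no sink and no vertex $u'_i$. The quantity $e(S,\bar S)=\vol(S)-2e(S)$ is at least the weight of the edges that leave $S$ in the reweighted graph $\Gamma$, so we may argue there.

Call a link \emph{mixed} if it has vertices both in and out of $S$, counting its ends. Along any link, the edge weights and the inner degrees agree up to a constant factor. So the inner volume of a mixed link is $O(\ell)$ times its contribution to the cut. The inner volume of any link is $O(\ell)$ times the degree of either of its ends.

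For the first part, every link of a gadget that lies entirely in $S$ has some $u_j$ as an end. It is therefore enough to show that the vertices $u_j\in S$ have total degree $O(e(S,\bar S))$. If $j\ge m$, the ground link at $u_j$ is mixed and has weight $\Omega(d(u_j))$. For the other vertices of a given tail, take the largest $j\le m$ with $u_j\in S$. The degrees of $u_1,\dots,u_j$ grow geometrically, so they sum to $O(d(u_j))$. If $j=m$, we use the ground link again. If $j<m$, the link $u_ju_{j+1}$ is mixed and has weight $\Omega(d(u_j))$.

For the second part, it is similarly enough to bound the volume $\Lambda|S\cap X|$ of $S\cap X$. By the expansion of $X$, there are $\Omega(|S\cap X|)$ mixed links in $U$, each of weight $\Omega(\Lambda)$.
\end{proof}

\subsection{The Response of a Gadget}
Fix a seed $v\in V^\circ$ and a polynomial $f$ of degree at most $T$. If $v$ is an inner vertex of a link in $U$, let $Z$ consist of the two ends of that link. Otherwise $v$ is a vertex $u\in X$ or lies in the gadget of such a vertex, and we let $Z=\{u\}$.

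For now we ignore the sinks. Let $J^\circ$ be the restriction of $J$ to $V^\circ$. Let $J_1$ be the restriction of $J_0$ to $V^\circ$ together with all non-ground vertices in the gadgets of $X\setminus Z$. Define the formal series
\[
\psi(x)=\sum_{t\ge0}(J_1^t)_{vx}\,\lambda^{-t-1}.
\]
For a formal Laurent series $F$ in $1/\lambda$, let $\ev F$ be the coefficient of $\lambda^{-1}$ in $f((1-\theta/2)\lambda)F$. A walk from $v$ enters a gadget of $X\setminus Z$ only through $X$, so it cannot leave $V^\circ$ in $T$ steps. Therefore
\begin{equation}\label{eq:eval}
\ev{\psi(x)}=f(J^\circ)_{vx}\ \text{ for }x\in V^\circ,\qquad \ev{\psi(x)}=0\ \text{ otherwise}.
\end{equation}
Put $z=\Ch_\ell(\lambda)$. The following lemma removes the subdivision.

\begin{lemma}\label{lem:base}
We have $z\psi(x)=(B\psi)(x)$ at every base vertex $x$ in $X\setminus Z$ or in a gadget of $X\setminus Z$.
\end{lemma}

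\begin{proof}
Set $\psi=0$ at ground vertices. The equation $\lambda\psi=J_0\psi$ holds at $x$ and at the inner vertices of its links. Let $\varphi_i$ be the average of $\psi/\sqrt{d_0}$ over the $i$th vertices of the links leaving $x$. Here we use the weights of Step~2 and traverse a cycle in both directions. Then $\varphi_1=\lambda\varphi_0$, and $\varphi_{i+1}=2\lambda\varphi_i-\varphi_{i-1}$ for $0<i<\ell$. Thus $\varphi_\ell=z\varphi_0$. Finally, $\varphi_0=\psi(x)/h(x)$ and $\varphi_\ell=(B\psi)(x)/h(x)$.
\end{proof}

Let $y$ and $r$ be the power series in $1/\lambda$, without constant term, defined by
\[
z=\frac\rho2\Big(y+\frac1y\Big)=z_0+\gamma\Big(r+\frac1r\Big),\qquad\text{and put}\qquad\hat r=\frac r\gamma.
\]
They describe propagation along a tail and along a resonator. Let $\mathcal A$ be the set of series that can be written as $\sum_{i,j\ge0}c_{ij}r^iy^j$ with $\sum|c_{ij}|<\infty$. Let $\norm F$ be the infimum of $\sum|c_{ij}|$ over all such representations of $F$.

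Each coefficient of such a series depends on finitely many $c_{ij}$. So $\mathcal A$ is the quotient of the convolution algebra $\ell^1(\mathbb N^2)$ by a closed ideal, and it is a commutative Banach algebra. In identities in $\mathcal A$, we write $O(\cdot)$ for an element of that norm.

The relation between $y$ and $r$ lets us replace $y$ by the number $y_0$ in any multiple of $\hat r$, at a cost that does not involve $1/\gamma$.

\begin{lemma}[Substitution Lemma]\label{lem:sub}
If $F(y)=\sum_{j\ge0}c_jy^j$, then $\norm{\hat r\,(F(y)-F(y_0))}=O(\sum_j|c_j|)$.
\end{lemma}

\begin{proof}
We have $\hat r(z-z_0)=1+r^2$ and
\begin{equation}\label{eq:zz}
z-z_0=\frac{\rho\,(y_0-y)(1-y_0y)}{2y_0y}.
\end{equation}
Hence $\hat r(y_0-y)=\frac{2y_0y(1+r^2)}{\rho(1-y_0y)}=O(1)$. The polynomial $(y^j-y_0^j)/(y-y_0)$ has norm at most $1/(1-y_0)=O(1)$ for every $j$.
\end{proof}

Define $Q=1-\eta^2\hat r\,(g(y)-g(y_0))$. By Lemma~\ref{lem:sub} and the choice of $\gamma$,
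\begin{equation}\label{eq:Q}
Q=1+O(\eta^2m),\qquad \eta\sqrt\sigma\,y^m\hat r=\sqrt{E(y_0)}\;r+O(\eta).
\end{equation}
In particular $Q$ is invertible in $\mathcal A$. Put
\[
\kappa=\eta^2\sigma y^{2m}\hat rQ^{-1},\qquad \zeta=\frac\rho2\Big(\frac1y+a^2y\Big)-\kappa.
\]
By~\eqref{eq:Q}, $\kappa=O(\eta)$. For $u\in X\setminus Z$, put
\[
I_u=\sqrt\sigma\,y^m\psi(u),\qquad \Phi_u=\eta\hat rQ^{-1}I_u.
\]

\begin{lemma}\label{lem:gadget}
For $u\in X\setminus Z$ and $i,j\ge0$,
\[
\psi(u'_i)=r^i\Phi_u,\qquad \psi(u_{m+j})=y^j\big(I_u+\eta g(y)\Phi_u\big),\qquad \zeta\psi(u)=a(A_X\psi)(u).
\]
\end{lemma}

\begin{proof}
Given $\psi(u)$, the equations of Lemma~\ref{lem:base} in the gadget of $u$ have at most one solution in power series. Indeed, the difference $\varphi$ of two solutions satisfies $\varphi=z^{-1}B\varphi$ on the gadget, and multiplication by $z^{-1}$ raises the lowest order in $1/\lambda$ that occurs.

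Consider the stated values for $\psi(u'_i)$ and $\psi(u_{m+j})$, together with
\[
\psi(u_j)=\sqrt\sigma\,y^j\psi(u)+\frac{2\eta}\rho\,y^m\,\frac{y^{-j}-y^j}{y^{-1}-y}\,\Phi_u\qquad(1\le j\le m).
\]
The two formulas for $\psi(u_m)$ agree. The equations at $u_j$ for $j\ne m$, and at $u'_i$ for $i\ge1$, follow from the definitions of $y$ and $r$. At $u_m$, substitution gives $z\psi(u_m)-\frac\rho2(\psi(u_{m-1})+\psi(u_{m+1}))=\eta\Phi_u$, as required. The equation at $u'_0$ reads
\[
\big(\gamma/r-\eta^2(g(y)-g(y_0))\big)\Phi_u=\eta I_u,
\]
which is the definition of $\Phi_u$. So these values are the solution.

The equation at $u$ now becomes
\[
z\psi(u)=a(A_X\psi)(u)+\tfrac\rho2\sigma y\psi(u)+\eta\sqrt\sigma\,y^m\Phi_u.
\]
Since $1-\sigma=a^2$, this is the last claim.
\end{proof}

The next lemma states the two effects of the gadgets on $X$. The tails damp the signal, and the resonators remove the pole at the trivial eigenvalue.

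\begin{lemma}\label{lem:effects}
The following hold.
\begin{enumerate}
\item There is $\tilde y\in y\mathcal A$ with $\zeta=\frac{a\rho}2(\tilde y+1/\tilde y)$ and $\norm{\tilde y/y}\le1-\sigma/4$.
\item There is $Y\in\mathcal A$ with $1/(\zeta-a)=\hat rY$ and $\norm Y=O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, write $\tilde y=ayw$. The required identity is equivalent to
\[
w=1+\frac{2\kappa yw}{\rho\,(1-a^2y^2w)}.
\]
On the ball $\norm{w-1}\le\sigma/8$ we have $\norm{(1-a^2y^2w)^{-1}}\le2/\sigma$. There the right side is $1+O(\eta/\sigma)$, and it has Lipschitz constant $O(\eta/\sigma^2)$. By~\eqref{eq:small} it is a contraction of the ball. Its fixed point satisfies $\norm{aw}\le(1-\sigma/2)(1+\sigma/8)\le1-\sigma/4$.

For the second part, $ay_0=y_1$ gives $\frac\rho2(1/y_0+a^2y_0)=a$. Together with~\eqref{eq:zz}, this yields $\zeta-a=E(y)(z-z_0)-\kappa$. Hence, by~\eqref{eq:Q},
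\begin{align*}
\hat r(\zeta-a)&=E(y)(1+r^2)-(\eta\sqrt\sigma\,y^m\hat r)^2Q^{-1}\\
&=E(y)+r^2\big(E(y)-E(y_0)\big)+O(\eta).
\end{align*}
The middle term is $O(\gamma)$ by Lemma~\ref{lem:sub}. Since $1/E(y)=O(1)$, the element $\hat r(\zeta-a)=E(y)+O(\eta)$ has an inverse $Y$ of norm $O(1)$.
\end{proof}

\subsection{An Upper Bound for the Entries Far from the Seed}
We first show that the entries deep in a gadget control all multiples of $I_u$.

\begin{lemma}\label{lem:control}
Let $u\in X\setminus Z$. Suppose that $|\ev{\psi(u_j)}|\le\tau$ for all $j\ge m$, and $|\ev{\psi(u'_i)}|\le\tau/\eta$ for all $i\ge0$. Then for every $F\in\mathcal A$,
\[
|\ev{FI_u}|=O(m\tau)\norm F,\qquad |\ev{F\hat rI_u}|=O(\tau/\eta^2)\norm F.
\]
\end{lemma}

\begin{proof}
Let $\alpha=\sup_{i,j}|\ev{r^iy^j\Phi_u}|$ and $\alpha'=\sup_{i,j}|\ev{r^iy^jI_u}|$. Both are finite, since only finitely many of these terms are nonzero. For $F\in\mathcal A$ we have $|\ev{F\Phi_u}|\le\alpha\norm F$ and $|\ev{FI_u}|\le\alpha'\norm F$.

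By Lemma~\ref{lem:gadget},
\[
r^iy^j\Phi_u=y_0^j\,\psi(u'_i)+\eta r^iQ^{-1}\,\hat r(y^j-y_0^j)\,I_u.
\]
So Lemma~\ref{lem:sub} gives $\alpha\le\tau/\eta+O(\eta)\alpha'$. We also have
\[
y^jI_u=\psi(u_{m+j})-\eta g(y)y^j\Phi_u,\qquad rI_u=(\gamma/\eta)Q\Phi_u.
\]
Use the first identity when $i=0$ and the second when $i\ge1$. Since $\gamma/\eta\le\eta$, we get $\alpha'\le\tau+O(\eta m)\alpha$.

As $\eta^2m$ is small, the two inequalities imply $\alpha=O(\tau/\eta)$ and $\alpha'=O(m\tau)$. It remains to note that $\hat rI_u=Q\Phi_u/\eta$.
\end{proof}

Call $u\in X$ \emph{far} if its distance from $Z$ in the graph $X$ is at least $m+2$. At most $12\cdot2^m\le N/4$ vertices of $X$ are not far.

Call $x\in V^\circ$ \emph{heavy} if, for some $u\in X\setminus Z$, it is a vertex $u'_i$ or lies on a link $u_ju_{j+1}$ with $j\ge m$. Heavy vertices lie outside $U$ and have degree at least $k/2$.

\begin{lemma}\label{lem:far}
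If $W$ is large enough, the following holds for every $v\in V^\circ$ and every $f$ of degree at most $T$. Let $\tau=\sqrt k\,\max_{x\text{ heavy}}|f(J)_{vx}|/\sqrt{d(x)}$. Then
\begin{equation}\label{eq:far}
\Big(\sum_{u\text{ far}}f(J)_{vu}^2\Big)^{1/2}\le\sigma\tau.
\end{equation}
If $\tau=0$, then $f(J)_{vx}=0$ also at every neighbor $x$ of a far vertex.
\end{lemma}

\begin{proof}
We first prove~\eqref{eq:far} with $J^\circ$ in place of $J$ on both sides, and with $\sigma/2$ in place of $\sigma$. By~\eqref{eq:eval}, Lemma~\ref{lem:control} applies at every vertex of $X\setminus Z$.

Let $\psi'$ be the vector on $X$ that equals $\psi$ outside $Z$ and $0$ on $Z$. Let $s=(\zeta-aA_X)\psi'$. By Lemma~\ref{lem:gadget}, $s$ is supported on the set $Z_1$ consisting of $Z$ and its neighbors, which has at most $8$ elements. Since $y\zeta=O(1)$, each $y^{m+1}s(x)$ is a sum of at most four terms $F'I_{x'}$ with $x'\notin Z$ and $\norm{F'}=O(\sigma^{-1/2})$. So for $F\in\mathcal A$,
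\begin{equation}\label{eq:source}
\begin{split}
|\ev{Fy^{m+1}s(x)}|&=O(\sigma^{-1/2}m\tau)\norm F,\\
|\ev{F\hat ry^{m+1}s(x)}|&=O(\sigma^{-1/2}\eta^{-2}\tau)\norm F.
\end{split}
\end{equation}

By Lemma~\ref{lem:effects}(1) and~\eqref{eq:gen}, the inverse of $\zeta-aA_X$ is $\frac2{a\rho}\sum_{j\ge0}\Sh_j(A_X/\rho)\tilde y^{j+1}$. A far vertex $u$ is at distance more than $m$ from $Z_1$. Therefore
\[
\psi(u)=\frac2{a\rho}\sum_{x\in Z_1}s(x)\sum_{j>m}\Sh_j(A_X/\rho)_{ux}\,\tilde y^{j+1}.
\]
Write $\Sh_j(A_X/\rho)_{ux}=\Pi_j(u,x)+\Sh_j(1/\rho)/N$. The matrix $\Pi_j$ has operator norm at most $j+1$, because the nontrivial eigenvalues of $A_X$ lie in $[-\rho,\rho]$. We bound the two resulting contributions to the Euclidean norm of $(\ev{\psi(u)})_{u\text{ far}}$.

\begin{itemize}
\item \emph{Nontrivial eigenvalues.} For $j>m$ we have $\norm{\tilde y^{j+1}/y^{m+1}}\le(1-\sigma/4)^j$. By the first bound in~\eqref{eq:source}, the contribution is
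\[
O(\sigma^{-1/2}m\tau)\sum_{j>m}(j+1)(1-\sigma/4)^j=O\big(\sigma^{-5/2}m^2e^{-\sigma m/4}\,\tau\big).
\]
\item \emph{The trivial eigenvalue.} By~\eqref{eq:gen} and Lemma~\ref{lem:effects}(2), this part of $\psi(u)$ equals
\[
\frac1N\sum_{x\in Z_1}s(x)\,\tilde y^{m+1}\big(\Sh_{m+1}(1/\rho)-\Sh_m(1/\rho)\tilde y\big)\,\hat rY.
\]
Both Chebyshev values are $O(y_1^{-m})=O(\sqrt N\,2^{-2\epsilon m})$. There are at most $N$ far vertices. By the second bound in~\eqref{eq:source}, the contribution is
\[
O\big(\sigma^{-1/2}\eta^{-2}2^{-2\epsilon m}\,\tau\big).
\]
\end{itemize}
By~\eqref{eq:small}, the sum of the two contributions is at most $\sigma\tau/2$.

We now restore the sinks. They do not change distances within $V^\circ$. Let $t_0$ be the distance in $G$ from $v$ to the nearest heavy vertex. Every vertex of $Z$ has a neighbor in $X\setminus Z$, so $t_0\le\operatorname{dist}(v,Z)+(m+1)\ell$. Every path from $v$ to a far vertex meets $Z$, so it has length at least $t_0+\ell$. Consequently, for both $J$ and $J^\circ$, the two sides of~\eqref{eq:far} depend only on the coefficients of $f$ of degrees $t_0,\dots,T$. If $t_0>T$, both sides vanish.

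On the space of these coefficients, $\tau$ is a norm, again for both $J$ and $J^\circ$. To see this, let $f$ have degree $t\in[t_0,T]$. The nearest heavy vertex is some $u_m$. Following its tail, we find a heavy vertex $x$ at distance exactly $t$ from $v$. Only the leading term of $f$ contributes at $x$, and its contribution is nonzero.

As $W\to\infty$, the entries of $J$ between $V^\circ$ and the sinks tend to $0$. So the restriction of $J^t$ to $V^\circ$ tends to $(J^\circ)^t$ for each $t\le T$. Both sides of~\eqref{eq:far} converge uniformly on the unit sphere of the coefficient space, and the limit of $\tau$ is bounded away from zero there. Thus~\eqref{eq:far} holds for large $W$. There are finitely many seeds, so one $W$ serves for all of them.

Finally, $\tau=0$ forces $\deg f<t_0$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first part is~\eqref{eq:planted}. For the second, let $S$ be a sweep set of $\p\in\KK_T(v)$ with $\vol(S)\le2k^{1+\epsilon}$. Then $S\subseteq V^\circ$, and we will use only the entries of $\p$ on $V^\circ$.

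Suppose that $v$ is one of the sinks $s_x,s'_x$. Induction on $T$ gives $\KK_T(v)\subseteq\KK_T(x)+\operatorname{span}\{\chi_{s_x},\chi_{s'_x}\}$. So $\p$ agrees on $V^\circ$ with a vector of $\KK_T(x)$, and we may assume that $v\in V^\circ$.

Since $\ell=\Theta(\sqrt{\epsilon/\theta})$, we need a lower bound of $\Omega(1/\ell)$. If $S$ contains a heavy vertex, then $\vol(S\setminus U)\ge\vol(S)/3$, and Lemma~\ref{lem:iso}(1) shows that $S$ has conductance $\Omega(1/\ell)$. If $|S\cap X|\le N/2$, the two parts of that lemma give the same conclusion.

In the remaining case, $S$ contains no heavy vertex and more than $N/4$ far vertices. Take $f$ as in~\eqref{eq:sym}, and let $\nu=\min_{x\in S}|f(J)_{vx}|/\sqrt{d(x)}$. Since $S$ is a sweep set, $\tau\le\nu\sqrt k$. Lemma~\ref{lem:far} gives
\[
\frac N4\,\nu^2\Lambda\le\sigma^2\nu^2k\le\sigma^2\ell\,\nu^2N\Lambda\le\frac N{10}\,\nu^2\Lambda.
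\]
Thus $\nu=\tau=0$. In particular, this case does not occur when $S\subseteq\supp(\p)$.

By Lemma~\ref{lem:far}, $\p$ now vanishes at the far vertices and at their neighbors. So every edge at a far vertex of $S$ either leaves $S$ or lies inside the side $R$ of $S$. These edges have total weight $\Omega(N\Lambda)=\Omega(k/\ell)$. Together with Lemma~\ref{lem:iso}(1) and $\vol(S\cap U)\le k$, this shows that $S$ has B-ratio $\Omega(1/\ell)$.
\end{proof}

\section{A Hard Instance for the Local Algorithm}\label{sec:local}
We recall the two processes. Let $[\p]_\xi$ be obtained from $\p$ by setting to zero each entry with $|\p(x)|<\xi d(x)$. The algorithm \texttt{LocDB} starts from $\rr_0=[\chi_v]_{\xi_0}$. In round $t$ it sweeps the support of $\rr_{t-1}M$ and sets $\rr_t=[\rr_{t-1}M]_{2^t\xi_0}$.

For the volume-biased evolving set process $S_0=\{v\},S_1,\dots$, we need only the coupling of Diaconis and Fill. We use it in the same way as \cite[Lemma~2]{AP}.

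\begin{fact}[{\cite{DF}; see \cite[Proposition~4]{AP}}]\label{fact:df}
The process can be coupled with the lazy random walk from $v$ so that, given $S_0,\dots,S_t$, the position of the walk at time $t$ is distributed on $S_t$ in proportion to the degrees.
\end{fact}

The graph now has no gadgets, and we choose the parameters afresh. Let $\ell=2\lceil C_1\sqrt{\epsilon/\theta}\,\rceil$ for a large absolute constant $C_1$. Take $X$ from Fact~\ref{fact:ram} with $k/(210\ell)\le N\le k/(3\ell)$. Since $\ell=O(k^{1/4})$, we have $N\ge k^{2/3}$ for large $k$. Let $\Lambda=k/(3N\ell)\in[1,70]$.

Let $U$ be obtained by replacing each edge of $X$ by a link of length $\ell$ and edge weight $(1-\theta)\Lambda$. Prescribe the degree $3\Lambda$ on $X$ and $2\Lambda$ on the inner vertices. Add sinks with $W=210Tk^5$. Then $U$ has volume $k$ and B-ratio $\theta$.

The proof of Lemma~\ref{lem:iso}(2) applies to this graph. Using it for whichever of $S\cap U$ and $U\setminus S$ contains at most half of $X$, we get
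\begin{equation}\label{eq:iso2}
e(S\cap U,U\setminus S)=\Omega(\vol(S\cap U)/\ell)\qquad\text{whenever }\vol(S\cap U)\le k/2.
\end{equation}

Let $m=\lfloor\frac12\log_2N\rfloor$. Call a vertex of $U$ \emph{remote} if its distance from the seed is at least $(m+1)\ell$. The other vertices of $U$ have total volume $O(2^m\ell)=O(k^{2/3})$.

\begin{lemma}\label{lem:hit}
The lazy random walk from any seed visits a remote vertex within $T$ steps with probability at most $2k^{-10\epsilon}$.
\end{lemma}

\begin{proof}
The probability of a move from a sink into $U$ within $T$ steps is at most $210T/W\le k^{-10\epsilon}$. Without such a move, the walk must start in $U$ and cross $m$ complete links before it enters a sink.

Consider one crossing, which starts at a vertex of $X$ and ends on reaching distance $\ell$ from it. Let $F_i$ be the probability of completing the crossing from distance $i$ without entering a sink. Laziness does not affect these probabilities. We have $F_\ell=1$, $F_0=(1-\theta)F_1$, and $F_i=(1-\theta)(F_{i-1}+F_{i+1})/2$ for $0<i<\ell$. Hence
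\[
\frac1{F_0}=\Ch_\ell\Big(\frac1{1-\theta}\Big)\ge1+\theta\ell^2\ge1+4C_1^2\epsilon\ge(1+2C_1^2)^{2\epsilon}.
\]
By the strong Markov property, $m$ crossings succeed with probability at most $F_0^m$. Since $m\ge\frac13\log_2k-1$, this is at most $k^{-10\epsilon}$ when $C_1$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We treat the two processes in turn.
\begin{itemize}
\item \emph{Truncation.} The matrix of absolute values of $M/2$ is the lazy walk matrix. By induction, $|\rr_t|/2^t$ is entrywise at most the distribution of the lazy walk at time $t$. So each $x\in\supp(\rr_t)$ has probability at least $\xi_0d(x)$ under that distribution.

Thus $\supp(\rr_t)$ contains no sink. By Lemma~\ref{lem:hit}, its remote part has volume at most $2k^{1-8\epsilon}\le2e^{-8}k$. Adding all neighbors in $U$ multiplies the volume of a subset of $U$ by at most $4$. Every sweep set $S$ therefore has
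\[
\vol(S\cap U)\le8e^{-8}k+O(k^{2/3})\le k/2.
\]
The set $S$ may contain sinks $s_x$, but it contains no $s'_x$. So at least half of the volume of $S\setminus U$ is on edges that leave $S$. By~\eqref{eq:iso2}, $S$ has conductance $\Omega(1/\ell)=\Omega(\sqrt{\theta/\epsilon})$.

\item \emph{Evolving sets.} A set of volume at most $k^2$ lies in $U$. Suppose that its conductance is less than $c\sqrt{\theta/\epsilon}$, where $c$ is small enough. By~\eqref{eq:iso2} its volume exceeds $k/2$, so at least half of that volume is remote.

Apply Fact~\ref{fact:df} at the first time that such a set appears. The walk is then at a remote vertex with conditional probability at least $1/2$. By Lemma~\ref{lem:hit}, such a set appears within $T$ steps with probability at most $4k^{-10\epsilon}$.\qedhere
\end{itemize}
\end{proof}

\end{document}
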